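# Mode extinction in adaptive Monte Carlo with self-trained normalizing flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Monte Carlo methods can equilibrate metastable modes by proposing jumps from a normalizing flow trained on the walkers themselves. Gabrié, Rotskoff and Vanden-Eijnden proved exponential convergence at a barrier-independent rate when the flow reproduces the law of the walkers exactly. Here we ask how much of this guarantee survives when the flow is fitted to $n$ walkers. We take disconnected modes, one flow per mode, and complete relaxation within the modes between jumps.

Suppose first that one of two modes is proposed exactly, and the other is learned from its current walkers by any rule that fits them at least as well as the true density does. We construct $d$-dimensional targets for which the learned mode loses all its walkers, even if it carries almost all the mass. A well-conditioned Gaussian suffices when $n\lesssim d^2/\log d$, and one coupling layer suffices when $n\le e^{d/200}$.

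For regular exponential families with $P$ parameters that contain the modes, we then derive the exact population dynamics as $P/n\to\kappa$. It has a sharp extinction threshold: a stable population in a rare mode of weight $w$ requires asymptotically $eP/(2w)$ walkers in total. For two unequally weighted Gaussian modes with learned means, the lifetime of the lighter mode drops at the threshold from exponential in $n$ to $O(\log\log n)$. The limiting acceptance rate exceeds $1/2$ throughout. Relaxing the walkers once more after training removes the transition.

## I. Introduction

The relative weights of metastable modes are among the hardest features of a distribution to compute. Local samplers explore each mode but do not cross between them, so the weights remain unknown even after every mode has been located [1].

Gabrié, Rotskoff and Vanden-Eijnden [2] addressed this problem by alternating local moves with Metropolis–Hastings proposals from a normalizing flow. The flow is trained by maximum likelihood on the walkers. To analyze the scheme, they considered the case in which the flow density equals the law $\rho_t$ of the walkers at all times. For resampling at rate $\alpha$, they proved that the $\chi^2$-divergence from the target $\rho_*$ satisfies

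$$
D_t\le \frac{D_0}{\big(1+G_0(e^{\alpha t}-1)\big)^2},\qquad G_0=\inf\frac{\rho_0}{\rho_*}. \tag{1}
$$

This bound involves neither the barriers nor the size of the flow.

In a simulation, the flow sees only $n$ points, and it is then used to decide whether those same points should move. A walker on which the flow has overfitted appears to sit in an overpopulated region and is encouraged to leave. Its mode then has fewer training points, so the overfitting gets worse.

This paper shows that this feedback limits how far Eq. (1) extends to finitely many walkers. Within the model of Sec. II, our main results are the following.

- **A lower bound for every architecture.** Suppose one mode is proposed exactly and the other is refitted from its current walkers, with a training loss no larger than that of the truth. The learned mode can be lost even with exponentially many walkers (Theorem 1).
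- **A sharp threshold.** For regular exponential families that contain the modes, the limiting population dynamics depends on the family only through its number of parameters (Theorem 2). We locate the extinction threshold exactly for two modes, and between optimal constants for any number of modes, when the parameter counts are equal (Theorems 3 and 4).
- **Lifetimes.** For two Gaussian modes of unequal weight with learned means, walkers started in exact equilibrium either keep both modes for an exponentially long time or lose one in $O(\log\log n)$ sweeps (Theorem 5).

The analysis also bears on practice.

- A high acceptance rate does not certify the sampler. In the limit of Theorem 2, more than half of the proposals are accepted while a mode is disappearing.
- In a symmetric Gaussian example, a fixed learning rate shifts the instability but does not remove it (Theorem 6).
- The same imperfect flows give the correct limiting weights if the walkers are relaxed between training and resampling (Theorem 7).

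## II. Adaptive MCMC with Finitely Many Walkers

Let the state space be a disjoint union of $K\ge2$ modes $\Omega_1,\dots,\Omega_K$. The target and the proposal are

$$
\rho_*=\sum_{i=1}^K w_i\rho_i,\qquad \hat\rho=\sum_{i=1}^K q_i\hat\rho_i ,
$$

where $w_i>0$ and $\rho_i,\hat\rho_i$ are positive probability densities on $\Omega_i$. Each $\hat\rho_i$ is the push-forward of a base density by a flow. The barriers are infinite, which does not affect Eq. (1), since its rate comes from resampling alone.

One **sweep** of the $n$ walkers $x_1,\dots,x_n$ has three stages.

1. **Relaxation.** Each walker in $\Omega_i$ is replaced by an independent draw from $\rho_i$. This is the limit of many local steps per resampling step.
2. **Training.** The proposal is fitted to the current walkers using the loss of Ref. [2],
$$
\mathcal L=-\frac1n\sum_{a=1}^n\log\hat\rho(x_a). \tag{2}
$$
3. **Resampling.** Each walker $x$ independently draws $y\sim\hat\rho$. It moves there with probability $\min(1,e^{\zeta(x)-\zeta(y)})$, where $\zeta=\log(\hat\rho/\rho_*)$.

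On $\Omega_i$ we have

$$
\zeta=\log(q_i/w_i)+\ell_i,\qquad \ell_i=\log(\hat\rho_i/\rho_i).
$$

Let $p_i(k)$ be the fraction of walkers in $\Omega_i$ after $k$ sweeps. Minimizing Eq. (2) over the mixture weights gives $q_i=p_i$, so an empty mode is never proposed again. We write $k_{\rm ext}$ for the first sweep at which some mode is empty.

## III. A Lower Bound for Every Architecture

Take $K=2$ and $\Omega_1=\mathbb R^d$, and let the second mode be proposed exactly: $\hat\rho_2=\rho_2$.

A **training rule** is any measurable function of the walkers $x_1,\dots,x_m$ currently in $\Omega_1$ and of fresh randomness. It returns a density $\hat\rho_1$ and a weight $q_1\in[1/n,1-1/n]$. This includes $q_1=p_1$, fixed weights, and weights bounded away from zero.

The rule **fits** a class $\mathcal C$ of densities if, for every $\rho\in\mathcal C$ and $1\le m<n$,

$$
\sum_{a=1}^m\log\hat\rho_1(x_a)\ge\sum_{a=1}^m\log\rho(x_a)\quad\text{almost surely under }\rho^{\otimes m}. \tag{3}
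$$

A likelihood maximizer over any model containing $\mathcal C$ has this property. We consider two classes.

- $\mathcal G_d$ consists of the centered Gaussians whose covariance has spectrum in $[1/2,2]$.
- $\mathcal N_d$, for even $d$, consists of the images of the standard Gaussian under one additive coupling layer $(z,z')\mapsto(z,z'+t(z))$. Here $t:\mathbb R^{d/2}\to\mathbb R^{d/2}$ is smooth and $d^2$-Lipschitz.

As Lipschitz images of a Gaussian, all these densities satisfy a logarithmic Sobolev inequality with constant polynomial in $d$. A coupling layer whose shift interpolates the training points fits $\mathcal N_d$.

**Theorem 1.** *Let $d$ exceed an absolute constant, and let $w_2\ge1/n$. Suppose that either*

$$
\mathcal C=\mathcal G_d,\quad n\le \frac{d^2}{200\log d},\qquad\text{or}\qquad \mathcal C=\mathcal N_d,\quad n\le e^{d/200}.
$$

*For every training rule that fits $\mathcal C$, there is $\rho_1\in\mathcal C$ with the following property. From any start with both modes occupied, with probability at least $1-2/d$, mode 1 is emptied within $2n^2w_2^{-1}\log(nd)$ sweeps and no walker enters it before then.*

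The lost mode may have weight $1-1/n$. The proof, in Appendix A, rests on an asymmetry. Fitting the training set is enough to let walkers leave, whereas letting them return requires the flow to generalize.

## IV. The Extinction Threshold

### A. Limiting Dynamics

To find the exact threshold, we let each $\hat\rho_i$ range over an exponential family containing $\rho_i$. Dropping the index $i$, write it as

$$
\rho_\theta=\rho\,e^{\theta\cdot\phi-A(\theta)},\qquad\theta\in\mathbb R^P,\qquad \mathbb E_\rho\phi=0,\quad\mathbb E_\rho\phi\phi^{\mathsf T}=I .
$$

The density and the family vary with $n$, while $K$ and the weights $w_i$ stay fixed. Let $b$ be the average of $\phi$ over $m$ independent draws from $\rho$. We call the family **regular** if the following conditions hold as $P\to\infty$.

- **(R1)** $|\phi|^2/P\to1$ in $\rho$-probability.
- **(R2)** $A(\theta)\le1$ for $|\theta|\le c_0$, where $c_0>0$ is fixed.
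- **(R3)** $A(tb)$ is bounded in probability for each fixed real $t$, whenever $m\asymp P$.

Appendix B verifies these conditions for three kinds of flow:

- translations of a Gaussian mode, with $P=d$;
- all affine maps of a Gaussian mode, with $P=d(d+3)/2$;
- coordinatewise flows that tilt each marginal of a product mode $r^{\otimes d}$ by a fixed finite set of bounded functions.

The conditions are unchanged if a fixed invertible map is applied to both the mode and the flow.

Define

$$
h(z)=\operatorname{sgn}(z)(1-e^{-|z|}),\qquad \psi(z,s)=\mathbb E\,h(z+\sqrt s\,\xi),\quad \xi\sim N(0,1).
$$

Given $\kappa_i\ge0$, define a map $\Phi$ of the open simplex by

$$
\Phi_i(p)=p_i+\sum_jp_ip_j\,\psi(\mu_j-\mu_i,\,s_i+s_j),\qquad
\mu_i=\log\frac{p_i}{w_i}+\frac{s_i}2,\qquad s_i=\frac{\kappa_i}{p_i}. \tag{4}
$$

**Theorem 2.** *Suppose each mode either has a regular family with $P_i/n\to\kappa_i\in(0,\infty)$, or is proposed exactly, in which case $\kappa_i=0$. Let training minimize Eq. (2) whenever a minimizer exists. If $p(0)$ converges in probability to a point $p$ of the open simplex, then $p(k)\to\Phi^k(p)$ in probability for every fixed $k$. At each sweep, the fraction of accepted proposals converges to a number greater than $1/2$.*

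*Moreover, the function*

$$
F(p)=\sum_i p_i\log\frac{p_i}{w_i}+\frac12\sum_i\kappa_i\log p_i \tag{5}
$$

*decreases strictly under $\Phi$, except at its critical points on the simplex. These are exactly the fixed points of $\Phi$.*

When all $\kappa_i$ vanish, Eq. (4) is the discrete-time resampling equation of Ref. [2] with perfect training, and $F$ is minimized at the true weights. If $\kappa_i>0$, then $F\to-\infty$ as mode $i$ empties. The fixed points satisfy

$$
p_i\ \propto\ w_i\exp\Big(-\frac{\kappa_i}{2p_i}\Big). \tag{6}
$$

Each mode thus pays a free energy penalty equal to half its number of parameters per resident walker.

### B. Two Modes

Let $u=\log(p_1/p_2)$ be the free energy difference reported by the walkers, and let $u_*=\log(w_1/w_2)$ be the true one. For $\kappa_1=\kappa_2=\kappa$, Eq. (6) becomes

$$
u-\kappa\sinh u=u_* . \tag{7}
$$

Define $\kappa_c\in(0,1]$ as the unique solution of

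$$
\operatorname{arccosh}(1/\kappa_c)-\sqrt{1-\kappa_c^2}=|u_*| . \tag{8}
$$

**Theorem 3.** *Let $K=2$. In (a) and (b), let $\kappa_1=\kappa_2=\kappa>0$ and $w_1\ge w_2$.*

*(a) If $\kappa<\kappa_c$, Eq. (7) has three roots $u_-<u_s<u_+$. Every orbit of $\Phi$ in $(u_-,u_+)$, including the one started at $u_*$, converges monotonically to $u_s$. The bias satisfies $u_s-u_*\ge\kappa\sinh u_*$.*

*(b) If $\kappa>\kappa_c$, there is a single fixed point, and along every other orbit one of the two populations tends to zero. If $w_1>w_2$, the orbit started at the true weights loses mode 2.*

*(c) If $\kappa_2=0$ and $w_1/w_2<(\kappa_1/2)e^{1+\kappa_1/2}$, then $p_1\to0$ along every orbit.*

Equation (8) gives $\kappa_c\sim2w_2/e$ as $w_2\to0$, and the following rounded values.

| Weight of the lighter mode | 0.5 | 0.4 | 0.1 | 0.01 |
|---|---|---|---|---|
| Critical ratio $n/P$ | 1 | 1.9 | 12 | 135 |

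By part (c), a learned mode holding 99% of the mass is lost to an exactly proposed competitor once $\kappa_1\ge5.3$.

### C. Many Modes

**Theorem 4.** *Let all $\kappa_i=\kappa>0$, and write $w_{\min}=\min_iw_i$.*

*(a) If $w_{\min}\ge e\kappa/2$, then $\Phi$ has a linearly stable fixed point.*

*(b) If $w_{\min}<\kappa/2$, every fixed point is linearly unstable, and $\min_i\Phi^k(p)_i\to0$ for Lebesgue-almost every $p$.*

*Neither constant can be improved, even for $K=2$.*

For affine flows, of order $d^2$ walkers therefore suffice for a stable state of the limiting dynamics. This matches the Gaussian case of Theorem 1 up to the logarithm.

### D. Lifetimes

The results above concern the limit $n\to\infty$ at a fixed number of sweeps. For translations we can follow the finite system until a mode is actually empty.

**Theorem 5.** *Consider two Gaussian modes in $\mathbb R^d$ with arbitrary covariances and $w_1>w_2$. Let each flow translate a Gaussian base with the correct covariance. Train by minimizing Eq. (2), and start the walkers independently from $\rho_*$. Suppose $d/n\to\kappa\in(0,\infty)$.*

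*(a) If $\kappa<\kappa_c$, there is $c>0$ such that $\mathbb P(k_{\rm ext}\le e^{cn})\le e^{-cn}$ for large $n$.*

*(b) If $\kappa>\kappa_c$, then with probability tending to one, mode 2 is empty after at most $3\log\log n$ sweeps.*

In this example the base measure is perfectly informed, the model contains the target, and $D_0=0$. The right-hand side of Eq. (1) is identically zero.

## V. Slower Training and Held-Out Walkers

### A. A Fixed Learning Rate

The algorithm of Ref. [2] takes one gradient step per sampling step, so the flow lags behind the walkers. We model this for the Gaussian modes and translations of Theorem 5.

Run the Langevin diffusion of the walkers jointly with the gradient flow $\gamma\dot\theta=-\nabla_\theta\mathcal L$ of the means, keeping $q=p$. Here $\gamma>0$ is the ratio of the Langevin step to the learning rate. Replace stages 1 and 2 by a draw from the stationary law of this joint process.

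**Theorem 6.** *As $d/n\to\kappa$, the convergence $p(k)\to\Phi^k(p)$ holds for this scheme with $s_i=\kappa/(p_i+\gamma)$ in Eq. (4). Let $w_1=w_2$ and $r=\kappa/(1+2\gamma)^2$. If $r<1$, the balanced state attracts all nearby orbits. If $r>1$, every other orbit converges to a state in which one mode holds a fraction at most $e^{-2(r-1)}$ of the walkers.*

### B. Relaxing Again After Training

Now insert a second relaxation between stages 2 and 3, with the flow frozen.

**Theorem 7.** *Under the assumptions of Theorem 2, the modified scheme has a deterministic limit $p(k)$. For all values of the $\kappa_i$, the divergence $D_k=\sum_i(p_i(k)-w_i)^2/w_i$ of this limit satisfies*

$$
D_k\le(1-\omega G_0)^{2k}D_0,\qquad G_0=\min_i\frac{p_i(0)}{w_i},\qquad
\omega=\operatorname{erfc}\Big(\tfrac12\max_i\sqrt{\kappa_i/(G_0w_i)}\Big).
$$

The flows are trained exactly as in Theorem 2. Their inaccuracy now only slows convergence. Extinction in the limit comes from applying them to their own training points.

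## VI. Conclusions

### A. Relation to Previous Works

Existing guarantees for adaptive flow samplers assume perfect training [2], diminishing adaptation with containment [3], or increasingly rare adaptation [4]. Clarté, Diez and Feydy [5] prove a mean-field limit for proposals built from the current walkers, and note that the finite system is biased. They keep the proposal mechanism fixed as $n\to\infty$, which corresponds to $\kappa=0$ here.

The loss of a mode at finite batch size was observed in the transition-path experiments of Ref. [2], where it was attributed to one mode being learned before the other. The remedy proposed there is a mixture of pretrained, frozen flows, with further training of the components left untested. Our results concern that further training and do not apply to frozen components. The review [6] discusses rare modes and lists lower bounds on the mixture weights among the remedies. Theorem 1 shows that such bounds alone do not suffice when a component is refitted.

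Soletskyi, Gabrié and Loureiro [7] analyze mode collapse caused by the mode-seeking reverse Kullback–Leibler objective. The collapse found here occurs under the forward objective, even when it is minimized exactly. To our knowledge, the lower bound of Theorem 1, the limit (4) and the threshold (8) are new.

Several ingredients are known.

- The gap between training and test likelihood is the basis of Akaike's criterion [8]. Portnoy [9] studied exponential families with a growing number of parameters.
- Holding out data to avoid adaptive bias is established practice in bridge sampling [10], flow-based sequential Monte Carlo [11] and ensemble MCMC [12]. Theorem 7 quantifies this idea in our setting.
- Appendix B uses the second-moment approach to random projections of Diaconis and Freedman [13], and a near-linearity property in the spirit of Hall and Li [14].
- The exclusion of unstable fixed points in Appendix C follows Lee et al. [15].

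### B. Limitations and Outlook

All our theorems assume disconnected modes and complete local relaxation. Theorem 1 allows any architecture, but requires an exact proposal for the other mode and excludes memory of earlier sweeps. The sharp constants are proved for exponential families, not for deep networks.

Partial relaxation and training on the accumulated history remain open. Theorem 6 suggests that the relevant quantity is then the number of parameters per effectively independent training point.

## Appendix A: Proof of the General Lower Bound

### 1. No rule generalizes

Let $\mathrm{BC}(f,g)=\int\sqrt{fg}$. Draw $\rho$ from a prior $\Pi$, and let $X$ be a sample of size $m$ from $\rho$. Given $X$, the output $\hat\rho$ of a training rule is independent of $\rho$. The Cauchy–Schwarz and Jensen inequalities give

$$
\mathbb E\,\mathrm{BC}(\hat\rho,\rho)=\mathbb E\int\sqrt{\hat\rho}\;\mathbb E[\sqrt\rho\mid X]\le\big(\mathbb E\,\mathrm{BC}(\rho',\rho'')\big)^{1/2}, \tag{A1}
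$$

where $\rho',\rho''$ are independent draws from the posterior.

For each class we construct a prior with $\Pi(\mathcal C)\ge1/2$ for which the right-hand side is at most $\delta$ for all $m<n$, with

$$
n^{9/2}\delta\le1/d. \tag{A2}
$$

**Gaussian modes.** Let the precision matrix be $V^{\mathsf T}V/(49d)$, where $V$ is a $49d\times d$ standard Gaussian matrix. With probability at least $1-2e^{-d/2}$, the singular values of $V$ lie in $[5\sqrt d,9\sqrt d]$ [16]. On this event $\rho\in\mathcal G_d$.

The posterior of the precision is Wishart with $\nu=49d+m$ degrees of freedom. For two independent draws $\Lambda',\Lambda''$,

$$
\mathrm{BC}(\rho',\rho'')=2^{d/2}\frac{(\det\Lambda'\det\Lambda'')^{1/4}}{\det(\Lambda'+\Lambda'')^{1/2}} .
$$

This ratio is invariant under congruence, so we may take the scale matrix to be $I$. We use two standard facts [17]. First, the ratio is a function of a matrix Beta variable, and is independent of $\Lambda'+\Lambda''$, which is Wishart with $2\nu$ degrees of freedom. Second, $\det\Lambda'$ is a product of independent $\chi^2_{\nu-j}$ variables, $0\le j<d$. Therefore

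$$
\mathbb E\,\mathrm{BC}(\rho',\rho'')=\prod_{j=0}^{d-1}\sqrt2\,\frac{\Gamma(\frac{\nu-j}2+\frac14)^2}{\Gamma(\frac{\nu-j}2)^2}\,\frac{\Gamma(\nu-\frac j2)}{\Gamma(\nu-\frac j2+\frac12)} .
$$

Log-convexity gives $\Gamma(x+\frac14)\le x^{1/4}\Gamma(x)$ and $\Gamma(x)\le\Gamma(x+\frac12)/\sqrt{x-1/2}$. The square of the $j$th factor is thus at most $1-\frac{j-1}{2\nu-j-1}$. This is at most $2$ for $j=0$, and at most $e^{-(j-1)/(2\nu)}$ for $j\ge1$. We may take

$$
\delta=2\exp\Big(-\frac{(d-1)(d-2)}{16(49d+n)}\Big).
$$

For large $d$ we have $\delta\le2d^{-11}$ and $n\le d^2$, which gives (A2).

**Coupling modes.** Put $d'=d/2$ and define the unit vector

$$
\eta(z)=\bigotimes_{j=1}^{d'}(\cos z_j,\sin z_j).
$$

Let $t(z)=V\eta(z)$, where $V$ is a $d'\times2^{d'}$ standard Gaussian matrix.

We first bound the Lipschitz constant. Since $\partial_jt(z)=t(z+\frac\pi2e_j)$, every partial derivative is bounded by $M=\sup|t|$. A grid with $7d'$ points per axis approximates every point of the torus within $\ell^1$-distance $1/2$. Hence $M\le2\max_{\rm grid}|t|$. Each $t(z)$ is standard Gaussian, so a union bound gives $M\le C\sqrt{d\log d}$ with probability at least $1/2$. On this event $t$ is $d^2$-Lipschitz for large $d$.

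Given the sample $(z_a,z_a')_{a\le m}$, the rows of $V$ are independent Gaussians with covariance

$$
\Big(I+\sum_a\eta(z_a)\eta(z_a)^{\mathsf T}\Big)^{-1}\succeq I-\sum_a\eta(z_a)\eta(z_a)^{\mathsf T}.
$$

Two posterior draws therefore satisfy $t'(z)-t''(z)\sim N(0,2v(z)I)$, with $v(z)\ge1-\sum_a(\eta(z)\cdot\eta(z_a))^2$. For an independent standard Gaussian $z$, each term of this sum has mean $((1+e^{-4})/2)^{d'}\le0.51^{d'}$. Splitting according to whether $v(z)\ge1/2$,

$$
\mathbb E\,\mathrm{BC}(\rho',\rho'')=\mathbb E\,e^{-|t'(z)-t''(z)|^2/8}=\mathbb E\,(1+v(z)/2)^{-d'/2}\le(5/4)^{-d'/2}+2n\,(0.51)^{d'} .
$$

For $n\le e^{d/200}$ we may take $\delta=2e^{-d/36}$, and (A2) holds for large $d$.

### 2. Exits and entries

Let $\beta_m(\rho)$ be the mean of $\mathrm{BC}(\hat\rho,\rho)$ for a fixed $\rho$ and sample size $m$. By (A1) and $\Pi(\mathcal C)\ge1/2$, some $\rho_1\in\mathcal C$ satisfies $\sum_{m=1}^{n-1}\beta_m(\rho_1)\le2n\delta$. Fix this $\rho_1$, and suppose that mode 1 holds $m$ walkers.

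By Eq. (3), one of them has $\ell_1\ge0$. It leaves with probability at least

$$
q_2\min\Big(1,\frac{q_1w_2}{w_1q_2}\Big)\ge\frac{w_2}n .
$$

A given walker of mode 2 enters with probability

$$
\int\min\Big(q_1\hat\rho_1,\ \frac{q_2w_1}{w_2}\rho_1\Big)\le\sqrt{\frac{q_1q_2w_1}{w_2}}\,\mathrm{BC}(\hat\rho_1,\rho_1)\le\frac{\sqrt n}2\,\mathrm{BC}(\hat\rho_1,\rho_1).
$$

So in each sweep, an exit has probability at least $w_2/n\ge n^{-2}$, and an entry has probability at most $n^{3/2}\beta_m/2$. The first sweep in which any walker changes mode therefore includes an entry with probability at most $n^{7/2}\beta_m/2$.

Before the first entry, the population of mode 1 only decreases, so it visits each value $m$ at most once. The probability of any entry before the mode empties is at most $n^{9/2}\delta\le1/d$.

Finally, each of the fewer than $n$ waiting times exceeds $2nw_2^{-1}\log(nd)$ with probability at most $1/(nd)$. This proves Theorem 1. ∎

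## Appendix B: Derivation of the Limiting Dynamics

### 1. Training points look like samples from the flow

**Lemma.** *Fit a regular family to $m$ independent draws $x_a\sim\rho$, with $P/m\to s\in(0,\infty)$. With probability tending to one, the likelihood has a unique maximizer $\hat\theta$. For $\ell=\log(\rho_{\hat\theta}/\rho)$, the following weak limits hold in probability.*

*(i) The law of $\ell$ under $\rho$ tends to $N(-s/2,s)$.*

*(ii) The law of $\ell$ under $\rho_{\hat\theta}$ tends to $N(s/2,s)$.*

*(iii) The empirical law of $\ell(x_1),\dots,\ell(x_m)$ tends to $N(s/2,s)$.*

*Proof.* Write $\phi_a=\phi(x_a)$ and $b=m^{-1}\sum_a\phi_a$. Let $\phi,\phi'$ be fresh independent copies, and let $Z\sim N(0,s)$. Limits of random quantities are in probability.

By (R2), $\|v\cdot\phi\|_{L^r}\le C_r|v|$ for every $v$ and every finite $r$. Consequently $|\phi|$ and $\phi\cdot\phi'$ are $O(\sqrt m)$ in every such $L^r$. We also use Bessel's inequality, $|\mathbb E[\phi f]|\le\|f\|_{L^2}$.

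**Step 1: projections on $b$.** By (R1) and the moment bounds, $|\phi|^2/P\to1$ in $L^1$. The off-diagonal part of $|b|^2=m^{-2}\sum_{a,a'}\phi_a\cdot\phi_{a'}$ has second moment at most $2P/m^2$. Hence $|b|^2\to s$.

Condition on $v=c\phi+c'\phi'$ for fixed reals $c,c'$. Then $b\cdot v$ is a sum of independent terms with total variance $|v|^2/m\to(c^2+c'^2)s$. The Berry–Esseen theorem shows that $(b\cdot\phi,b\cdot\phi')$ tends in law to two independent copies of $Z$. Computing first and second moments gives

$$
\mathbb E_\phi f(b\cdot\phi)\to\mathbb Ef(Z) \tag{B1}
$$

for bounded continuous $f$. By (R3), this extends to continuous $f$ of at most exponential growth. In particular, $A(b)\to s/2$.

For the training points, write

$$
b\cdot\phi_1=\frac{|\phi_1|^2}m+\frac{\phi_1\cdot\phi_2}m+\frac1m\sum_{a\ge3}\phi_a\cdot\phi_1 ,
$$

and likewise for $\phi_2$. The same argument shows that $(b\cdot\phi_1,b\cdot\phi_2)$ tends in law to two independent copies of $s+Z$. By exchangeability, the empirical law of the $b\cdot\phi_a$ tends to $N(s,s)$.

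**Step 2: $|\nabla A(b)-b|\to0$.** Put $M[f]=\mathbb E_\phi[\phi f(b\cdot\phi)]$. We first show that $M[f]$ is asymptotically parallel to $b$ when $f(z)=e^{itz}$.

Let $\chi$ be the characteristic function of $\phi$. Set $y=t\phi/m$ and $y'=-t\phi'/m$. Averaging over the sample gives

$$
\mathbb E|M[f]|^2=\mathbb E\big[(\phi\cdot\phi')\,\chi(y+y')^m\big]. \tag{B2}
$$

Let $S$ be the third-moment tensor of $\phi$, and put $z_0=\chi(y)\chi(y')$. Taylor expansion gives

$$
\chi(y+y')-z_0=-y\cdot y'-\tfrac i2\big(S[y,y,y']+S[y,y',y']\big)+O\big((|y|+|y'|)^4\big).
$$

Bessel's inequality gives $|S[y,y,\cdot]|\le C|y|^2$. Conditioning on $y$ then shows that $S[y,y,y']=O(m^{-2})$ in every $L^r$. The other cubic term and the remainder obey the same bound. The leading term is $-y\cdot y'=t^2\phi\cdot\phi'/m^2=O(m^{-3/2})$.

For $|z|,|z_0|\le1$ we have $|z^m-z_0^m-mz_0^{m-1}(z-z_0)|\le m^2|z-z_0|^2$. Therefore

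$$
\chi(y+y')^m=z_0^m+z_0^{m-1}\,t^2\,\frac{\phi\cdot\phi'}m+O_{L^2}(m^{-1}).
$$

Insert this into (B2). By (R1), the bounded variable $\chi(y)^m$ tends to $e^{-t^2s/2}$. The three terms contribute as follows.

- The first contributes $|\mathbb E[\phi\,\chi(y)^m]|^2\le\operatorname{Var}(\chi(y)^m)\to0$.
- The second contributes $t^2se^{-t^2s}+o(1)$, because $(\phi\cdot\phi')^2/m$ is uniformly integrable with mean $P/m$.
- The third contributes $O(m^{-1/2})$.

By (B1), the squared component of $M[f]$ along $b$ tends to $|\mathbb EZe^{itZ}|^2/s=t^2se^{-t^2s}$. It is bounded by one, so its mean has the same limit. The component orthogonal to $b$ thus tends to zero.

Linear combinations of the functions $e^{itz}$ are dense in $L^2(N(0,s))$. By Bessel's inequality and (B1), the orthogonal component also tends to zero for $f(z)=e^z$. Finally, $\nabla A(b)=e^{-A(b)}M[\exp]$, and its component along $b$ tends to $e^{-s/2}\mathbb E[Ze^Z]/\sqrt s=\sqrt s$. This proves the claim.

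**Step 3: $|\hat\theta-b|\to0$.** On the ball $|\theta-b|\le c_0/4$, convexity and (R2) give

$$
0\le A(t\theta)\le\tfrac12A(2tb)+\tfrac12,\qquad |t|\le2. \tag{B3}
$$

For a unit vector $v$ and any real $c$,

$$
\mathbb E|v\cdot\phi-c|\ge\tfrac12\mathbb E|v\cdot\phi|\ge\frac1{2\,\mathbb E|v\cdot\phi|^3}\ge c_1>0 .
$$

The Cauchy–Schwarz inequality now gives

$$
v^{\mathsf T}\nabla^2A(\theta)v=\min_c\mathbb E\big[(v\cdot\phi-c)^2e^{\theta\cdot\phi-A(\theta)}\big]\ge c_1^2\,e^{-A(\theta)-A(-\theta)} .
$$

By (B3) and (R3), the concave log-likelihood $\theta\cdot b-A(\theta)$ is $\lambda$-strongly concave on the ball, with $1/\lambda$ bounded in probability. Its gradient at $b$ tends to zero by Step 2. With probability tending to one it therefore has a unique maximizer, and $|\hat\theta-b|\to0$.

**Step 4: conclusion.** We have $\|(\hat\theta-b)\cdot\phi\|_{L^2(\rho)}=|\hat\theta-b|\to0$, and $A(2\hat\theta)$ is bounded in probability by (B3). Together with (B1), this gives $A(\hat\theta)\to s/2$ and (i). Tilting by $e^\ell$, whose second moment is bounded in probability, gives (ii).

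Symmetrization and the contraction principle give

$$
\mathbb E\sup_{|v|=1}\frac1m\sum_a|v\cdot\phi_a|\le1+2\sqrt{P/m}.
$$

Thus $m^{-1}\sum_a|(\hat\theta-b)\cdot\phi_a|\to0$, and (iii) follows from Step 1. ∎

### 2. One sweep

Suppose that the populations converge to an interior point $p$. By the Lemma, the values of $\zeta$ in mode $i$ have limiting law $N(\mu_i,s_i)$, both at the walkers and at the proposals.

Given the walkers, the resampling moves are independent, so each fraction of moving walkers has conditional variance at most $1/n$. The fraction moving from $j$ to $i$ therefore tends to

$$
p_ip_j\,\mathbb E\min(1,e^{Z_{ij}}),\qquad Z_{ij}\sim N(\mu_j-\mu_i,\ s_i+s_j).
$$

Since $\min(1,e^z)-\min(1,e^{-z})=h(z)$, subtracting the reverse flux gives Eq. (4). The bound $\Phi_i(p)\ge p_i^2$ keeps the limit in the open simplex. Induction and the Markov property then give convergence at every fixed $k$.

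The limiting acceptance rate is $\mathbb E\min(1,e^{\zeta-\zeta'})$, where $\zeta,\zeta'$ are independent with common law $\sum_ip_iN(\mu_i,s_i)$. By symmetry it equals $\frac12+\frac12\mathbb Ee^{-|\zeta-\zeta'|}>\frac12$. The statement about $F$ is proved in Appendix C.

### 3. Examples of regular families

Since $\mathbb E|b|^2=P/m$, a bound $A(\theta)\le C|\theta|^2$ implies both (R2) and (R3).

For translations, $\phi$ is the whitened coordinate $z$, and $A(\theta)=|\theta|^2/2$. For bounded tilts of a product density, Hoeffding's lemma gives the required bound. In both cases (R1) is the law of large numbers.

For affine flows, take

$$
\phi=\big(z,\ (zz^{\mathsf T}-I)/\sqrt2\big),
$$

with the Hilbert–Schmidt norm on symmetric matrices. Then $|\phi|^2=(|z|^4+d)/2$, which gives (R1). Diagonalizing the matrix part of $\theta$ shows that $A(\theta)\le C|\theta|^2$ whenever that part has operator norm at most $1/4$. This gives (R2). It also gives (R3), since the matrix part of $b$ has operator norm of order $\sqrt{d/m}\to0$ in probability [16].

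## Appendix C: Analysis of the Limiting Dynamics

### 1. The Lyapunov function

The function $h$ is odd and strictly increasing. On $[0,\infty)$ it is concave and subadditive. Hence $h(z+y)+h(z-y)\le2h(z)$ for $z,y\ge0$: use concavity if $y\le z$, and subadditivity otherwise. Thus $\psi$ is odd in $z$, and

$$
0<\psi(z,s)\le1-e^{-z}<z\qquad(z>0). \tag{C1}
$$

Write $\psi_{ij}=\psi(\mu_j-\mu_i,s_i+s_j)$ and $r_i=\sum_jp_j\psi_{ij}$, so that $\Phi_i(p)=p_i(1+r_i)$ and $\sum_ip_ir_i=0$. Using $\log(1+r)\le r$,

$$
F(\Phi(p))-F(p)\le\sum_ip_ir_i\mu_i+\sum_ip_ir_i^2 .
$$

Expanding $\sum_{i,j}p_ip_j(\psi_{ij}-r_i+r_j)^2\ge0$ gives $\sum_ip_ir_i^2\le\frac12\sum_{i,j}p_ip_j\psi_{ij}^2$. By antisymmetry of $\psi_{ij}$,

$$
F(\Phi(p))-F(p)\le-\frac12\sum_{i,j}p_ip_j|\psi_{ij}|\big(|\mu_j-\mu_i|-|\psi_{ij}|\big).
$$

By (C1), this is negative unless all $\mu_i$ are equal, in which case $\Phi(p)=p$. Since $\partial_iF=\mu_i+1$, these are the critical points of $F$ on the simplex. This completes the proof of Theorem 2. ∎

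### 2. Two modes

Put

$$
\Delta(u)=\mu_2-\mu_1=u_*-u+\frac{s_2-s_1}2,
$$

and let $u'$ be the image of $u$ under $\Phi$. If $\Delta(u)>0$, then (C1) gives

$$
1<e^{u'-u}=1+\frac{\psi_{12}}{1-p_1\psi_{12}}\le\frac1{1-\psi_{12}}\le e^{\Delta(u)} .
$$

The symmetric bound holds if $\Delta(u)<0$. Since $u+\Delta(u)$ is nondecreasing, no step crosses a zero of $\Delta$. We obtain the following rule.

> **(M)** Every orbit moves monotonically in the direction given by the sign of $\Delta$. It converges to the next zero in that direction, or escapes to infinity if there is none.

For $\kappa_1=\kappa_2=\kappa$ we have $\Delta(u)=u_*-u+\kappa\sinh u$. This is strictly increasing if $\kappa\ge1$. If $\kappa<1$, it has a local maximum and a local minimum at $\mp\operatorname{arccosh}(1/\kappa)$. Their values are $u_*\pm H(\kappa)$, where

$$
H(\kappa)=\operatorname{arccosh}(1/\kappa)-\sqrt{1-\kappa^2}
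$$

decreases from $\infty$ to $0$ on $(0,1]$.

If $\kappa<\kappa_c$, there are three zeros, and the successive signs of $\Delta$ are $-,+,-,+$. Since $\Delta(0)=u_*\ge0$, we have $u_-<0\le u_s$. Then $u_s=u_*+\kappa\sinh u_s\ge u_*$, which gives the bound on the bias. Rule (M) proves part (a).

If $\kappa>\kappa_c$, there is one zero, where $\Delta$ changes from negative to positive. This zero is negative when $u_*>0$. Rule (M) proves part (b).

For part (c), put $a=\kappa_1/2$. Then $\Delta(u)=u_*-u-a(1+e^{-u})$ has maximum $u_*-\log a-a-1<0$, so $u\to-\infty$. This proves Theorem 3. ∎

### 3. Many modes

Put $a=\kappa/2$. The fixed points are the points of the simplex that satisfy

$$
p_ie^{a/p_i}=w_ie^\lambda\qquad(1\le i\le K) \tag{C2}
$$

for some $\lambda$. The function $pe^{a/p}$ decreases to its minimum $ea$ at $p=a$ and increases afterwards.

**Linearization.** The Hessian of $F$ is the diagonal matrix $J$ with entries $J_i=1/p_i-a/p_i^2$. At a fixed point, $D\Phi=I-LJ$ on the tangent space of the simplex. Here $L$ is the graph Laplacian with weights $p_ip_j\,\partial_z\psi(0,s_i+s_j)\in(0,p_ip_j)$.

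On this space, $L$ is positive definite and $LJ$ is similar to $L^{1/2}JL^{1/2}$. Since $L\preceq\operatorname{diag}(p_i)$ and $J\prec\operatorname{diag}(1/p_i)$, all eigenvalues of $LJ$ are less than one. Hence $D\Phi$ has positive eigenvalues. They are all less than one if $J$ is positive definite on the tangent space. One of them exceeds one if $J$ has a negative direction there.

**Part (a).** For $\lambda\ge0$, Eq. (C2) has a solution $p_i(\lambda)\ge a$, which is continuous and increases to infinity with $\lambda$. At $\lambda=0$ we have $p_i<w_i$. So $\sum_ip_i(\lambda)=1$ for some $\lambda>0$. At that point all $p_i>a$, and hence $J\succ0$.

**Part (b), instability.** We show that a fixed point with no negative direction forces $w_{\min}\ge a$. At such a point, $J_i+J_j\ge0$ for all $i\ne j$. Put $x_i=a/p_i$, so that $J_i=x_i(1-x_i)/a$. Then at most one $x_i$ exceeds one. Summing (C2) gives

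$$
e^\lambda-e=a\sum_i\frac{e^{x_i}-e}{x_i}.
$$

Every term with $x_i\le1$ is nonpositive. Suppose that $x_1=1+\sigma>1$, and write $x_2=1-\sigma'$. The inequality $J_1+J_2\ge0$ reads $\sigma(1+\sigma)\le\sigma'(1-\sigma')$, so $\sigma\le\sigma'<1$. Therefore

$$
\frac{e^\sigma-1}{1+\sigma}\le\sigma\le\sigma'\le\frac{1-e^{-\sigma'}}{1-\sigma'},
$$

and the first two terms have a nonpositive sum. In all cases $e^\lambda\le e$. Equation (C2) then gives $w_i\ge e^{-\lambda}ea\ge a$.

**Part (b), extinction.** If $F\to-\infty$ along an orbit, then $\min_ip_i\to0$. Otherwise the orbit stays in a compact subset of the open simplex, and all its limit points are fixed. Its steps then tend to zero, so its limit set is connected.

There are only countably many fixed points. Indeed, for $e^\lambda>ea/w_{\min}$, each equation in (C2) has two analytic branches, which tend to $0$ and $\infty$ as $\lambda\to\infty$. No choice of branches has a sum identically equal to one. The endpoint $e^\lambda=ea/w_{\min}$ adds finitely many solutions. A connected limit set is therefore a single fixed point.

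We now use the center-stable manifold theorem [18]. Suppose a local $C^1$ diffeomorphism has a fixed point with an eigenvalue of modulus greater than one. Then the points whose forward orbits remain in a small enough neighborhood lie in a $C^1$ submanifold of positive codimension.

This applies at every fixed point of $\Phi$. Moreover, $\Phi$ is real-analytic and its Jacobian determinant is nonzero at any fixed point, so preimages of null sets are null. The initial conditions that converge to a fixed point thus form a countable union of null sets.

**Optimality.** By Theorem 3, for two modes $w_{\min}/\kappa_c$ equals $1/2$ at equal weights and tends to $e/2$ as $w_{\min}\to0$. This proves Theorem 4. ∎

## Appendix D: Lifetimes of Gaussian Modes

Consider a mode with $m$ walkers, in whitened coordinates $z_a$. The fitted shift is $b=\bar z$, and $\ell(z)=b\cdot z-|b|^2/2$. The residuals $z_a-\bar z$ are independent of $b$. Hence we may write

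$$
m|b|^2\sim\chi^2_d,\qquad \ell(z_a)=\tfrac12|b|^2+|b|(\xi_a-\bar\xi),\qquad \ell(\text{proposal})=\tfrac12|b|^2+|b|\xi, \tag{D1}
$$

where $\xi$ and the $\xi_a$ are independent standard Gaussians, independent of $b$.

### 1. Survival

Fix $\varepsilon>0$ and a compact subset of the open simplex. We claim that, uniformly for $p(k)$ in this subset and for large $n$,

$$
\mathbb P\big(|p(k+1)-\Phi(p(k))|>\varepsilon\ \big|\ p(k)\big)\le e^{-c'n}. \tag{D2}
$$

By Gaussian and $\chi^2$ tail bounds, outside an exponentially unlikely event, each $|b_i|^2$ is within any prescribed distance of $s_i$. On the same event, each $\bar\xi$ is as small as prescribed and $m^{-1}\sum_a\xi_a^2\le2$.

The acceptance probability is 1-Lipschitz in each value of $\ell$. We may therefore replace $|b_i|^2$ by $s_i$ and drop $\bar\xi$, with an arbitrarily small error in the conditional mean fluxes. What remains is an average of independent bounded variables. Hoeffding's inequality, applied to this average and then to the conditionally independent moves, proves (D2).

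Choose a compact interval $I\subset(u_-,u_+)$ with $u_*$ and $u_s$ in its interior. By (M), $\Phi$ maps $I$ into its interior. By (D2), each sweep leaves $I$ with exponentially small probability. The initial state also lies outside $I$ with exponentially small probability. A union bound over $e^{cn}$ sweeps, with $c$ small, proves Theorem 5(a).

### 2. Extinction

Let $x=p_2=m/n\in(0,1/2]$. Let $\zeta_i$ be the value of $\zeta$ at a given walker or proposal in mode $i$. The variables $\zeta_1$ and $\zeta_2$ are independent.

By (D1), given $b$, the value of $\ell$ is Gaussian with mean $|b|^2/2$ and variance at most $|b|^2$. For large $n$ this gives

$$
\mathbb Ee^{(\zeta_1-\zeta_2)/2}\le\sqrt{\frac{(1-x)w_2}{xw_1}}\,\Big(1-\frac3{4(n-m)}\Big)^{-d/2}\Big(1+\frac1{4m}\Big)^{-d/2}\le Cx^{-1/2}e^{-\kappa/(20x)} .
$$

The right-hand side is at most $x$ when $x\le x_0$, for a small enough constant $x_0<1/e$.

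Both the probability of accepting a move into mode 2 and the probability of rejecting a move out of it are at most $e^{(\zeta_1-\zeta_2)/2}$. Mode 2 is proposed with probability $x$. So a resident of mode 2 stays with probability at most $2x$, and an outsider enters with probability at most $x^2$. The next fraction $x'$ satisfies

$$
\mathbb E[x'\mid x]\le3x^2,\qquad \mathbb P(x'>x^{3/2}\mid x)\le3\sqrt x .
$$

By Theorems 2 and 3(b), we have $x\le x_0$ after a fixed number of sweeps, with probability tending to one. After $k$ further sweeps, $x\le x_0^{(3/2)^k}$. This holds for all $k$ except with probability at most $3\sum_{j\ge0}x_0^{(3/2)^j/2}$.

The bound on $x$ is below $1/n$ once $k\ge\log\log n/\log(3/2)$, and the mode is then empty. Since $1/\log(3/2)<3$ and $x_0$ can be arbitrarily small, Theorem 5(b) follows. ∎

## Appendix E: Modified Training Schemes

### 1. A fixed learning rate

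Consider a mode with $m=np$ walkers, and an eigendirection of its precision matrix with eigenvalue $\lambda$. In whitened coordinates, the mean $\bar z$ of the walkers and the learned shift $b$ satisfy

$$
d\bar z=-\lambda\bar z\,dt+\sqrt{2\lambda/m}\,dB_t,\qquad \gamma\,db=\lambda p\,(\bar z-b)\,dt,
$$

where $B_t$ is a Brownian motion. The stationary law is centered Gaussian, with

$$
\mathbb E\bar z^2=\frac1m,\qquad \mathbb Eb^2=\mathbb Eb\bar z=\frac1{n(p+\gamma)} .
$$

These values do not depend on $\lambda$, and different directions are independent. Returning to vectors, we find $|b|^2\to\kappa/(p+\gamma)$. Also, $\bar z-b$ is independent of $b$ and has covariance at most $I/m$, so $b\cdot(\bar z-b)\to0$.

The residuals $z_a-\bar z$ are independent of $(b,\bar z)$. The formulas for $\ell$ in (D1) therefore hold, up to the vanishing term $b\cdot(\bar z-b)$ at the walkers. The argument of Appendix B.2 gives Eq. (4) with $s_i=\kappa/(p_i+\gamma)$.

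Rule (M) still applies. For equal weights,

$$
\Delta(u)=-u+\frac\kappa2\,\frac{\tanh(u/2)}{p_1p_2+\gamma+\gamma^2},\qquad\Delta'(0)=r-1 .
$$

This proves the claim for $r<1$.

For $r>1$ and $u>0$, we have $\Delta(u)\ge-u+2r\tanh(u/2)$. Since $y\coth y\le1+y$ for $y>0$, this is positive for $0<u<2(r-1)$. Also, $\Delta(u)\to-\infty$ as $u\to\infty$. By (M), every positive orbit converges to a zero $u\ge2(r-1)$, where $p_2\le e^{-u}$. Negative orbits are symmetric. This proves Theorem 6. ∎

### 2. Held-out walkers

After the second relaxation, the walkers are independent draws from their modes, given the flows. Part (i) of the Lemma then replaces part (iii) in Appendix B.2.

Put $g_i=p_i/w_i$ and

$$
R_{ij}=\mathbb E\min(g_iW_i,\ g_jW_j'),
$$

where $\log W_i\sim N(-s_i/2,s_i)$ and $\log W_j'\sim N(-s_j/2,s_j)$ are independent. The limiting law of $e^{\ell_i}$ at a proposal is the law of $W_i$ tilted by $W_i$. The limiting flux from $j$ to $i$ is therefore $w_iw_jg_jR_{ij}$, and one sweep acts as

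$$
g_i\mapsto(Qg)_i=g_i+\sum_jw_jR_{ij}(g_j-g_i).
$$

Since $\sum_jw_jR_{ij}\le\sum_jw_jg_j=1$, the matrix $Q$ is stochastic. Since $R$ is symmetric, $Q$ preserves $w$. In particular $\min_ig_i\ge G_0$ at all times, and hence $s_i\le\kappa_i/(G_0w_i)$.

A Gaussian change of measure gives

$$
\mathbb E\min(W_i,W_j')=\operatorname{erfc}\sqrt{(s_i+s_j)/8}\ \ge\ \omega .
$$

Thus $Q_{ij}\ge\omega G_0w_j$. We can write $Q=\omega G_0\mathbf 1w^{\mathsf T}+(1-\omega G_0)Q'$, with $Q'$ stochastic and $w$-preserving. The first term annihilates $g-\mathbf 1$, and $Q'$ is a contraction in $L^2(w)$. Hence $D_{k+1}\le(1-\omega G_0)^2D_k$, which proves Theorem 7. ∎
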